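# The Number of Data-Independent Rays Needed for Nearest Neighbor Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A RaySense sketch records the exact nearest neighbors, in a data set, of points on rays drawn independently of the data. We determine how many rays it needs for data in the unit ball of $\mathbb R^d$. Fix $0<\varepsilon\le1$. For all $N\ge2$ and $d\ge3$ we find, up to a factor depending only on $\varepsilon$, the number of random rays needed to distinguish two clouds of at most $N$ points at Hausdorff distance at least $\varepsilon$. If $d\ge2+64\ln N$, recovering every point of an $\varepsilon$-separated cloud has the same order of cost. For $d\ge\ln^2N$ this order is $(N/\sqrt{\ln N})^{4/\varepsilon^2-1}$.

We also treat $k$-dimensional bi-Lipschitz patches of smoothness $1\le\nu<2$ and codimension at least two. For small $\varepsilon$, the logarithm of the number of rays needed to sample an $\varepsilon$-net has order $d\ln(1+D/d)$, where $D=\varepsilon^{-2k(2-\nu)/(k+2\nu)}$. The cost is thus bounded independently of $d$, but in high dimension it is superpolynomial in $1/\varepsilon$, even for curves. For $\nu=2$ it is polynomial. The lower bounds hold for every distribution of entire lines.

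## 1 Introduction

Many tasks in data analysis begin by converting a geometric object into an array of fixed size. If different objects are to be compared, the conversion should be chosen before any of them is seen.

Liu, Ly, Macdonald and Tsai [1] proposed such a conversion, called RaySense. One draws random line segments, or rays, and records the nearest neighbor in the data set $\Gamma$ of each point along them. They proved that the resulting histograms converge, and explained why points with large Voronoi cells are favored. They also suggested that the use of one-dimensional probes avoids a cost exponential in the ambient dimension, and they left the best ray distribution open.

A single ray is indeed cheap in any dimension. The question is how many rays are needed before the sketch sees the whole object. This is decided by the least salient points, whose cells may be bounded and hidden behind many others. We answer the question for worst-case point clouds and manifolds in the unit ball.

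- **Point clouds.** The number of rays needed to distinguish $N$-point clouds at Hausdorff distance $\varepsilon$ has the order of an explicit quantity $M(N,d,\varepsilon)$. It never exceeds $N^{4/\varepsilon^2-1}$. One ray distribution attains this order for every fixed $\varepsilon\le1$.
- **Exact recovery.** For $\varepsilon$-separated clouds with $d\ge2+64\ln N$, order $M$ rays are necessary and sufficient to find all the points. There is no coupon-collector factor, because only a few points can be well hidden at once.
- **One ray set for all clouds.** For large $N$ and $\ln^2N\le d\le e^{\sqrt N}$, the smallest fixed set of rays that samples every cloud to accuracy $\varepsilon$ has size $dN^{4/\varepsilon^2}$, up to powers of $\ln(dN)$.
- **Manifolds.** Low intrinsic dimension removes the dependence on $d$, but does not give a polynomial cost. For $C^1$ bi-Lipschitz curves in high dimension the cost is $\exp(\Theta(\varepsilon^{-2/3}))$. We find the corresponding exponent for every intrinsic dimension and every smoothness $1\le\nu<2$.

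The rays that attain these bounds in high dimension stay far from the data. For point clouds they pass at a distance of order $\sqrt{d/\ln N}$.

Section 2 describes the rays and the sampling tasks. Section 3 gives the results, and Section 4 applies them to the distributions used in [1]. The longer proofs are in the appendices.

### 1.1 Related work

**Nearest neighbor queries.** Har-Peled, Kumar, Mount and Raichel [2] explore a hidden set by adaptive queries, with constants exponential in $d$. Adaptive reconstruction is studied further in [3, 4, 5]. Black and So [4] show that queries confined to the unit ball need $e^{\Omega(d)}$ steps even for two points. Our rays are not adaptive, and they may leave the ball.

The closest result on nonadaptive queries is due to Prabhu and Woodruff [3, Lemma 3.2]. For $N$ points of the Hamming cube, $2^{O(d\log N/r)}$ uniform queries return a point within distance $r$ of each. After rescaling, this has the form $N^{O(1/\varepsilon^2)}$.

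**Random directions and convex hulls.** Graham and Oberman [6] approximate a convex hull by its extreme points in random directions. Bhattacharyya, Kannan and Kumar [7] show that a random direction separates a polytope with $N$ vertices from a point at relative distance $\varepsilon$ with probability $N^{-O(1/\varepsilon^2)}$. Tilting a random direction and applying a union bound is also familiar from margin bounds [8], and our Theorem 4(a) uses that idea.

So polynomial bounds with unspecified or loose exponents were known in neighboring models. We find the exact order uniformly in $N$ and $d$, allow interior points, and prove lower bounds against entire lines. We know of no earlier analog of Theorems 7 and 10.

**Small ball probabilities.** Our upper bound for manifolds combines Šidák's inequality [9] with chaining, in the manner of Talagrand [10]; see also [11]. Balancing a Gaussian shift against a small ball probability is a standard device in Bayesian nonparametrics [12].

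**Distance-based descriptors.** The limiting RaySense histogram is closely related to the boundary measures of Chazal, Cohen-Steiner and Mérigot [13], who proved that those measures are stable. Our results concern how little mass such a measure can give to a part of the data.

## 2 Methods

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\Gamma\subset B$ be compact and nonempty. The Voronoi cell of $x\in\Gamma$ is
$$V(x)=\{q:\ |q-x|\le|q-y|\text{ for all }y\in\Gamma\}.$$
A *probe* is a point of a ray at which a nearest neighbor is recorded. The *sketch* lists these neighbors, probe by probe.

**Definition 1.** A family of rays *$\varepsilon$-resolves* $\Gamma$ if every point of $\Gamma$ is at distance less than $\varepsilon$ from a point recorded in the sketch.

We call $\Gamma$ *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. Resolving such a set means recording all its points.

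### 2.1 Ray distributions and discretization

We use rays of the form
$$r(s)=\varrho\,(e_1+se_2),\qquad -1\le s\le1, \tag{1}$$
where $(e_1,e_2)$ is a uniformly random orthonormal pair and $\varrho$ is an independent radius.

For $w$ uniform on the unit sphere of $\mathbb R^{d-1}$, put $\mu(z)=\mathbb P(w_1>z)$. Define $\beta\in(0,1)$ by
$$\mu(\beta)=\frac1{2N}.$$

**Definition 2.** The distribution $\mathcal L_N$ is (1) with $\varrho=U/\beta$ and $U$ uniform on $(0,3)$. Its probes are $r(j/J)$ for integers $|j|\le J$, where $J=\lceil\sqrt{\ln N}\,\rceil$.

The distribution $\mathcal G_\sigma$ is (1) with $\varrho=\sigma|g|$, where $g$ is a standard Gaussian vector in $\mathbb R^d$. Its midpoint has the law of $\sigma g$, and is the only probe we use.

### 2.2 Comparing and recovering data sets

A *cloud* is a nonempty subset of $B$ with at most $N$ points. We consider three tasks:

- *Comparison:* give different sketches to two clouds at Hausdorff distance at least $\varepsilon$.
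- *Approximation:* $\varepsilon$-resolve a cloud.
- *Recovery:* record every point of an $\varepsilon$-separated cloud.

Let $m_{\rm cmp}$, $m_{\rm app}$ and $m_{\rm rec}$ be the least sizes of a random family of rays that performs these tasks with probability at least $1/2$ on each input. Let $m_{\rm all}$ be the least size of a fixed family that $\varepsilon$-resolves every cloud.

## 3 Properties of RaySense

**Assumptions and notations.**

- **A1.** $d\ge3$, $N\ge2$ and $0<\varepsilon\le1$.
- **A2.** The rays may depend on each other and on the parameters, but not on the data.
- **A3.** Nearest neighbors are exact. Upper bounds hold however ties are broken. Lower bounds allow each ray to be a whole line, every point of it to be a probe, and all tied neighbors to be recorded.
- **A4.** We write $a\asymp b$ if $cb\le a\le Cb$. The positive constants $c,C$ depend only on $\varepsilon$ for clouds, and only on $k,\nu,L$ for the manifolds of Section 3.3.

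Put
$$h=\frac\varepsilon2,\qquad \alpha=\frac4{\varepsilon^2}-1,\qquad \tau=\alpha^{-1/2}=\frac h{\sqrt{1-h^2}},\qquad T(z)=(1+\alpha z^2)^{-(d-2)/2}.$$
The quantity that governs point clouds is
$$M=M(N,d,\varepsilon)=\frac1{T(\beta)}=(1+\alpha\beta^2)^{(d-2)/2}.$$

### 3.1 Properties of sampling with a single ray

We start with three lemmas, proved in Appendix A. The first describes the size of $M$.

**Lemma 1.** For $0\le z<1$ and $z'\ge z$,
$$\mu(z)\asymp\frac{(1-z^2)^{(d-2)/2}}{1+z\sqrt d},\qquad \mu(z')\le\mu(z)\,e^{-(d-2)(z'^2-z^2)/2}. \tag{2}$$
Moreover $(d-2)\beta^2\le2\ln N$, $\ d\beta^2\asymp\min(d,\ln N)$ and $M\le N^\alpha$. If $d\ge\ln^2N$, then
$$M\asymp\big(N/\sqrt{\ln N}\big)^{\alpha}.$$

Fix $x\ne0$ and put $e=x/|x|$. Write a point off the axis $\mathbb Re$ as $q=te+\rho w$, where $\rho>0$ and $w\in e^\perp$ is a unit vector. For $z>0$, say that $q$ is *$z$-aimed at $x$* if
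$$\rho z\le\tau t\quad\text{and}\quad t=\lambda|x|(1-h^2)\ \text{ for some }\lambda\in[1+h^2/2,\ 1+h^2].$$
For $y$ off the axis, let $v_{xy}$ be the normalized component of $y$ in $e^\perp$. For $x,y\in B$ with $|x-y|\ge\varepsilon$, put
$$\Delta(x,y)=(|x-y|-\varepsilon)+(1-|x|)+(1-|y|)\ge0.$$

The next lemma shows that a distant point can beat $x$ at an aimed probe only if $w$ falls in a small cap.

**Lemma 2.** Let $x,y\in B$ with $|x-y|\ge\varepsilon$, and let $q$ be $z$-aimed at $x$. If $|q-y|\le|q-x|$, then $y$ is off the axis and
$$\langle w,v_{xy}\rangle\ge z\big(1+h^2\Delta(x,y)/4\big). \tag{3}$$

**Lemma 3.** Let $h/2\le|x|\le1$ and $\beta/2\le z\le\beta$. For a ray from $\mathcal L_N$, there is an event of probability at least $cT(z)$ on which a designated probe is $z$-aimed at $x$. Conditionally on this event, the direction $w$ of that probe is uniform on the unit sphere of $e^\perp$.

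**Theorem 4 (Probability of sensing a point).** Assume A1–A3.

(a) Let $\Gamma$ be a cloud and $x\in\Gamma$. With probability at least $c/M$, a ray from $\mathcal L_N$ has a probe strictly closer to $x$ than to every $y\in\Gamma$ with $|y-x|\ge\varepsilon$.

(b) There is a random cloud with a marked point $x$, at distance $\varepsilon$ from its other points, such that each fixed line meets $V(x)$ with probability at most $C/M$. If $d\ge2+64\ln N$, the cloud can be taken $\varepsilon$-separated.

*Proof of (a).* If $|x|\ge h/2$, apply Lemmas 2 and 3 with $z=\beta$. The caps (3) have total probability at most $N\mu(\beta)=1/2$.

If $|x|<h/2$, use the midpoint $q=Ue_1/\beta$ on the event $U\le h/2$. Suppose $|y-x|\ge\varepsilon$ and $|q-y|\le|q-x|$. Then $u=(y-x)/|y-x|$ satisfies $\langle q-x,u\rangle\ge h$, so $\langle e_1,u\rangle>\beta$. This has probability at most $\mu(\beta)$, since a coordinate of $e_1$ is distributed as $w_1$ times an independent factor in $[0,1]$. Hence the ray succeeds with probability at least $h/12$. ∎

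Part (b) is proved in Appendix A.

### 3.2 Properties of sampling with multiple rays

#### 3.2.1 Comparison and approximation

**Theorem 5.** Under A1–A3,
$$m_{\rm cmp}\asymp M,\qquad cM\le m_{\rm app}\le CM\ln N.$$
Independent rays from $\mathcal L_N$ attain the upper bounds.

*Proof.* Suppose $x\in\Gamma$ is at distance at least $\varepsilon$ from $\Gamma'$. The probe of Theorem 4(a) records a point of $\Gamma$ at distance less than $\varepsilon$ from $x$, and this point is not in $\Gamma'$. So $CM$ rays suffice for comparison. A union bound over $x$ gives the bound for approximation.

Conversely, take any random family of $m$ lines. By Theorem 4(b) and averaging, there is a fixed pair $(\Gamma,x)$ for which the family meets $V(x)$ with probability at most $Cm/M$. When it misses $V(x)$, it does not resolve $\Gamma$, and it gives $\Gamma$ and $\Gamma\setminus\{x\}$ the same sketch. ∎

#### 3.2.2 Exact recovery

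The union bound wastes a factor $\ln N$ on separated clouds. To hide one point almost optimally takes a substantial fraction of the cloud, and the same points cannot also hide a second one.

Let $d\ge2+64\ln N$ and let $N$ be large. Put
$$I=\lceil8\ln\ln N\rceil,\qquad z_i=\sqrt{\beta^2-i/d}\quad(0\le i\le I).$$
By Lemma 1, $\beta^2\le1/32$ and $z_i\ge\beta/2$. The first estimate in (2), together with $\alpha/(1+\alpha u)\ge3/4$ for $u\in[0,1]$, gives
$$\mu(z_i)\le Ce^i/N,\qquad T(z_i)\ge e^{i/8}/M. \tag{4}$$
Call a point $x\in\Gamma$ with $|x|\ge h/2$ *$i$-shielded* if the union of the caps (3), with $z=z_i$ and $y\in\Gamma\setminus\{x\}$, has probability greater than $1/2$. No point is $0$-shielded.

**Lemma 6.** If $N\ge N_0(\varepsilon)$ and $d\ge2+64\ln N$, an $\varepsilon$-separated cloud has at most $Ce^i$ points that are $i$-shielded, for each $i\le I$.

The proof is in Appendix B.

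**Theorem 7 (Exact recovery).** Assume A1–A3 and $d\ge2+64\ln N$. Then $m_{\rm rec}\asymp M$. For $0<\delta\le1/2$, a family of $\lceil CM\ln(1/\delta)\rceil$ independent rays from $\mathcal L_N$ records every point of a given $\varepsilon$-separated cloud with probability at least $1-\delta$.

*Proof.* The lower bound follows from Theorem 4(b) as before. For $N<N_0$, Theorem 4(a) and a union bound give the upper bound.

Let $N\ge N_0$ and draw $AM$ rays. For $|x|\ge h/2$, let $i\le I$ be the largest index for which $x$ is not $i$-shielded. By Lemmas 2 and 3 and (4), each ray records $x$ with probability at least $ce^{i/8}/M$. If $i<I$, then $x$ is $(i+1)$-shielded, so Lemma 6 bounds the number of such points.

If $i=I$, the probability per ray is at least $c\ln N/M$. The same holds when $|x|<h/2$, because it is then at least $h/12$, and $M\ge N^c$ by Lemma 1. The probability of missing some point is therefore at most
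$$\sum_{i\ge0}Ce^{i+1}\exp(-cAe^{i/8})+N\exp(-cA\ln N).$$
This is at most $Ce^{-c'A}$ once $A$ exceeds a constant. ∎

#### 3.2.3 A fixed ray set

If the cloud may be chosen after the rays, the cost rises by about $dN$, the number of coordinates in the cloud.

**Theorem 8.** Assume A1–A3, $N\ge N_0(\varepsilon)$ and $\ln^2N\le d\le e^{\sqrt N}$. Then
$$\frac{c\,dNM}{\ln(dN)}\le m_{\rm all}\le C\,dNM\ln^2(dN).$$

The proof is in Appendix C.

### 3.3 Sampling manifolds

Compression requires bounds that do not depend on the number of data points. Fix an integer $k\ge1$, a smoothness $\nu\in[1,2]$ and a constant $L$.

**Definition 3.** A *$(k,\nu,L)$-patch* is the image of a $C^1$ map $f:[0,1]^k\to B$ such that
$$L^{-1}|u-u'|\le|f(u)-f(u')|\le L|u-u'|,\qquad \|f'(u)-f'(u')\|\le L|u-u'|^{\nu-1}.$$

Let $m_{\rm man}$ be the least size of a random family of rays that $\varepsilon$-resolves each such patch with probability at least $1/2$. Put
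$$D=\varepsilon^{-2k(2-\nu)/(k+2\nu)},\qquad\text{so that}\qquad \varepsilon^{\nu-2}=D^{1/2+\nu/k}. \tag{5}$$

For a point $x$ of a patch $\Gamma$, consider the symmetric set
$$K_x=\{v:\ |\langle v,y-x\rangle|\le|y-x|^2/4\ \text{ for all }y\in\Gamma\text{ with }|y-x|\ge\varepsilon/2\}.$$
A probe in $x+K_x$ records a point at distance less than $\varepsilon/2$ from $x$. The next lemma, proved in Appendix D, bounds the Gaussian measure of $K_x$ independently of $d$.

**Lemma 9.** For $0<\sigma\le1$ and $\varepsilon\le1/2$,
$$-\ln\mathbb P(\sigma g\in K_x)\le C(\sigma\varepsilon^{\nu-2})^{k/\nu}+C\ln(1/\varepsilon).$$

**Theorem 10 (Sampling a manifold).** Assume A2–A3. Let $L\ge L_0(k)$, $d\ge k+2$ and $\varepsilon\le\varepsilon_0(k,\nu,L)$.

(a) If $1\le\nu<2$, then
$$\ln m_{\rm man}\asymp d\ln\Big(1+\frac Dd\Big).$$
In particular, $\ln m_{\rm man}\asymp D$ for all $d\ge D$.

(b) If $\nu=2$, then $m_{\rm man}\le\varepsilon^{-C}$.

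The upper bounds are attained by independent rays from $\mathcal G_\sigma$ with $\sigma=\min(d,D)^{-1/2}$. They also hold for every nonempty closed subset of a patch.

*Proof of the upper bounds.* Since $K_x$ is symmetric and $|x|\le1$,
$$\mathbb P(\sigma g\in x+K_x)=e^{-|x|^2/2\sigma^2}\,\mathbb E\Big[\mathbf 1_{K_x}(\sigma g)\cosh\frac{\langle x,g\rangle}\sigma\Big]\ge e^{-1/2\sigma^2}\,\mathbb P(\sigma g\in K_x).$$

If $d\ge D$, then (5) gives $(\sigma\varepsilon^{\nu-2})^{k/\nu}=D$. By Lemma 9 the probability above is at least $\varepsilon^Ce^{-CD}$. This case includes $\nu=2$, where $D=1$.

If $d<D$, put $\sigma_1=\sigma(d/D)^{1/2+\nu/k}$. The density of $\sigma g$ is at least $(\sigma_1/\sigma)^d$ times that of $\sigma_1g$, and $(\sigma_1\varepsilon^{\nu-2})^{k/\nu}=d$. So the probability is at least $\varepsilon^Ce^{-Cd}(d/D)^{Cd}$.

Now take a union bound over an $\varepsilon/2$-net of the data set, which has at most $C\varepsilon^{-k}$ points. For $\nu<2$ the factor $\varepsilon^C$ is absorbed, because
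$$\ln(1/\varepsilon)\le C\ln(1+D)\le Cd\ln(1+D/d).\qquad∎$$

The lower bound is proved in Appendix D.

## 4 Examples of Applications

### 4.1 Choosing the ray distribution

The two distributions proposed in [1] can be exponentially worse than $\mathcal L_N$.

Method R1 centers a segment of length $2$ at a uniform point of $[-\frac12,\frac12]^d$. Let $N\ge3$ and $p=\min(d,\lfloor(N-1)/2\rfloor)$. Take the origin together with the points at $\pm\varepsilon$ on the first $p$ coordinate axes. In these coordinates the cell of the origin is a cube of side $\varepsilon$. Sweeping it along the segment gives volume at most $\varepsilon^{p-1}(\varepsilon+2\sqrt p)$, which bounds the probability of meeting it. For fixed $\varepsilon<1$, recovery with R1 therefore takes $e^{\Omega(\min(d,N))}$ rays.

Method R2 uses chords of a sphere. Take the unit sphere, and a cloud consisting of the origin and a unit vector $x$. A chord meets $V(x)$ only if an endpoint $q$ has $\langle q,x\rangle\ge1/2$. For uniform endpoints this has probability $e^{-\Omega(d)}$.

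### 4.2 Estimating the Hausdorff distance

If two data sets are both $\varepsilon$-resolved, the Hausdorff distance between their sets of recorded points is within $\varepsilon$ of the true distance. By Theorem 4(a), one draw of $CM\ln(nN)$ rays from $\mathcal L_N$ therefore gives all pairwise Hausdorff distances among $n$ given clouds to within $\varepsilon$, with probability at least $1/2$.

## 5 Summary

Nearest neighbor sampling along data-independent rays has a cost bounded independently of the ambient dimension, provided the rays are drawn at the right distance from the data. For comparing clouds, and for recovering separated clouds when $d\ge2+64\ln N$, the cost has order $M$. For patches of smoothness below $2$, it grows exponentially with $d$ until $d$ reaches $D$, and its logarithm then stays of order $D$.

The bounds are not equally sharp. The constants for clouds depend on $\varepsilon$. A factor $\ln N$ remains for approximating clouds that are not separated, and logarithmic factors remain for a fixed ray set. For manifolds we have determined the order of $\ln m_{\rm man}$ when $\nu<2$, and only an upper bound when $\nu=2$.

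## Appendix A. Details of the proof of Theorem 4

*Proof of Lemma 1.* We have $\mu(z)=c_d\int_z^1(1-t^2)^{(d-4)/2}dt$ with $c_d\asymp\sqrt d$. Inserting the factor $t/z\ge1$ gives
$$\mu(z)\le\frac{c_d(1-z^2)^{(d-2)/2}}{(d-2)z},\qquad\text{that is,}\qquad-\frac{\mu'(z)}{\mu(z)}\ge\frac{(d-2)z}{1-z^2}.$$
Integrating gives the second estimate in (2), and also $\mu(z)\le\frac12(1-z^2)^{(d-2)/2}$. Together these prove the upper bound in the first estimate. For its lower bound, substitute $1-t^2=(1-z^2)u$ and keep the range $1-1/d\le u\le1$, where $t\le z+d^{-1/2}$.

Taking $z=0$ and $z'=\beta$ in (2) gives $(d-2)\beta^2\le2\ln N$. Hence $M\le N^\alpha$ and $d\beta^2\le C\min(d,\ln N)$.

The reverse bound on $d\beta^2$ is clear if $\beta^2\ge1/2$. Otherwise (2) gives $1/(2N)\ge ce^{-2d\beta^2}$, and we also have $1/4\le\mu(0)-\mu(\beta)\le C\beta\sqrt d$. These two inequalities give $d\beta^2\ge c\ln N$.

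Finally, let $d\ge\ln^2N$. The last assertion is trivial for bounded $N$. For large $N$ we have $\beta^2\le1/2$ and $d\beta^4\le C$. So (2) gives $e^{(d-2)\beta^2/2}\asymp N/\sqrt{\ln N}$, while $M\asymp e^{\alpha(d-2)\beta^2/2}$. ∎

*Proof of Lemma 2.* Put $r=|x|$ and $\ell=|y-x|$. Write $y=y_0e+y_1v$, with $y_1\ge0$ and $v\in e^\perp$ a unit vector. The point
$$p=r(1-h^2)e+rh\sqrt{1-h^2}\,v$$
satisfies $|p-x|=rh$ and $\lambda p=te+\tau tv$. Let $G=|y|^2-r^2-2\lambda\langle p,y-x\rangle$. Then
$$\begin{aligned}
G&=\lambda\big(\ell^2-2\langle p-x,y-x\rangle\big)+(\lambda-1)(1-|y|^2)-(\lambda-1)(1-r^2)\\
&\ge2h(\ell-2rh)+\tfrac{h^2}2(1-|y|)-2h^2(1-r)\\
&=2h(\ell-\varepsilon)+2h^2(1-r)+\tfrac{h^2}2(1-|y|)\ \ge\ \tfrac{h^2}2\Delta(x,y).
\end{aligned}$$
By hypothesis,
$$0\ge|q-y|^2-|q-x|^2=G+2y_1\big(\tau t-\rho\langle w,v\rangle\big).$$
If $y_1=0$, then $\Delta(x,y)=0$. This would make $x,y$ unit vectors on one axis at distance $\varepsilon$, which is impossible. So $y_1>0$. Since $\tau ty_1\le1$, we obtain $\rho\langle w,v\rangle\ge\tau t(1+G/2)$. Now use $\tau t/\rho\ge z$. ∎

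*Proof of Lemma 3.* Write $(\langle e,e_1\rangle,\langle e,e_2\rangle)=R(\cos\phi,\sin\phi)$. This pair is distributed as two coordinates of a uniform unit vector. So $\phi$ is uniform and independent of $R$, and
$$\mathbb P(R>a)=(1-a^2)^{(d-2)/2},\qquad0\le a\le1. \tag{6}$$

The probes lie at the angles $\phi_j=\arctan(j/J)$. These span $[-\pi/4,\pi/4]$ with gaps at most $1/\sqrt{\ln N}$. Designate the probe whose angle is closest to $\phi$. With probability at least $c$,
$$|\phi-\phi_j|\le(8\alpha\ln N)^{-1/2}.$$
Condition on such a $\phi$. Put $a_j=R\cos(\phi-\phi_j)$ and $a(z)=\sqrt\alpha z/\sqrt{1+\alpha z^2}$. The condition $\rho z\le\tau t$ is equivalent to $a_j\ge a(z)$. Since $(d-2)z^2\le2\ln N$, equation (6) gives
$$\mathbb P(a_j\ge a(z)\mid\phi)=T(z)\big(1-\alpha z^2\tan^2(\phi-\phi_j)\big)^{(d-2)/2}\ge T(z)/2.$$

Since $d\beta^2\ge c$, there is a constant $K$ with $T(K\beta)\le T(\beta)/4\le T(z)/4$. So $a(z)\le a_j\le a(K\beta)$ with conditional probability at least $T(z)/4$. In that case $z\ge\beta/2$ and $\alpha\ge3$ give
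$$\frac tU=\frac{a_j\sqrt{1+(j/J)^2}}{\beta}\in\big[\,0.4,\ K\sqrt{2\alpha}\,\big].$$
The admissible values of $t$ form a subinterval of $(0,1]$ of length at least $c$. Hence the independent variable $U$ puts $t$ in that interval with probability at least $c$.

The event and the index $j$ depend only on $(U,R,\phi)$. These variables and the law of the ray are invariant under rotations fixing $e$. So $w$ is conditionally uniform. ∎

*Proof of Theorem 4(b).* Choose $\tau_1>\tau$ with $\tau_1^2\le1/2$ and $(\tau_1/\tau)^{d-2}\le2$. Given a unit vector $x$ and unit vectors $v_1,\dots,v_n\in x^\perp$, consider
$$\Gamma=\{x,y_1,\dots,y_n\},\qquad y_i=x+\varepsilon\,\frac{v_i-\tau_1x}{\sqrt{1+\tau_1^2}}. \tag{7}$$
Then $|y_i-x|=\varepsilon$ and $|y_i|<1$. Hence every $q\in V(x)$ satisfies
$$\langle q,v_i\rangle-\tau_1\langle q,x\rangle<0\quad\text{for all }i. \tag{8}$$

Any line lies in a two-dimensional linear subspace $E$. Take $x$ uniform, and let $R$ be the length of its projection onto $E$. Almost surely $0<R<1$. Then $E$ has an orthonormal basis consisting of $Rx+\sqrt{1-R^2}\,w_1$ and $w_2$, with $w_1,w_2$ orthonormal in $x^\perp$. Put $Z=\tau_1R/\sqrt{1-R^2}$. By (6),
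$$\mathbb P(Z\ge z)\le2T(z),\qquad z\ge0. \tag{9}$$

For $q\in E$ with coordinates $(a,b)$, the left side of (8) is
$$a\sqrt{1-R^2}\,\big(\langle w_1,v_i\rangle-Z\big)+b\,\langle w_2,v_i\rangle.$$
Call $E$ *blocked* if the points $(\langle w_1,v_i\rangle-Z,\ \langle w_2,v_i\rangle)$ meet all four open quadrants. For every $(a,b)$ the expression above is then nonnegative for some $i$. So a blocked plane misses $V(x)$.

Now take $n\ge N/3$ independent uniform vectors $v_i$, and put $Y=2N\mu(Z)$. Given $x$, each quadrant has probability at least $\mu(Z)/2$. So $E$ is unblocked with conditional probability at most $4e^{-Y/12}$.

For $1\le y\le N$, choose $z\in[0,\beta]$ with $\mu(z)=y\mu(\beta)$. By (9) and (2),
$$\mathbb P(Y\le y)\le2T(z)\le2T(\beta)e^{\alpha(d-2)(\beta^2-z^2)/2}\le2y^\alpha/M.$$
This also holds for $y>N$, since $M\le N^\alpha$. Therefore
$$\mathbb P(E\text{ is unblocked})\le\frac8M\sum_{j\ge1}j^\alpha e^{-(j-1)/12}=\frac CM. \tag{10}$$
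Taking $n=N-1$ proves the first assertion.

The cloud (7) is $\varepsilon$-separated whenever $\langle v_i,v_j\rangle\le1/4$ for all $i\ne j$. By (2), this fails with probability at most $\frac14N^2e^{-(d-2)/32}$, which is at most $1/4$ when $d\ge2+64\ln N$. Conditioning on separation multiplies (10) by at most $4/3$. ∎

## Appendix B. Details of the proof of Theorem 7

*Proof of Lemma 6.* Write $z=z_i$. We have $dz^2\ge c\ln N$, and (4) gives $N\mu(z)\le C\ln^8N$. By (2), for each fixed $\gamma>0$ there is $c_\gamma>0$ such that, for large $N$,
$$\mu(\gamma z)+N\mu((1+\gamma)z)\le N^{-c_\gamma}. \tag{11}$$

Fix a small $\eta=\eta(\varepsilon)>0$. Call $y\in\Gamma\setminus\{x\}$ a *guard* of $x$ if $\Delta(x,y)\le\eta$. By (3) and (11), the caps of all points that are not guards of $x$ have total probability at most $N^{-c}$.

Next let $y$ be a guard of two distinct points $x,x'\in\Gamma$. All three norms are $1-O(\eta)$. Both $\langle y,x\rangle$ and $\langle y,x'\rangle$ equal $1-\varepsilon^2/2+O(\eta)$, and separation gives $\langle x,x'\rangle\le1-\varepsilon^2/2$. Let $y^\perp$ and $x'^\perp$ be the components orthogonal to $x$. For small $\eta$,
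$$\langle y^\perp,x'^\perp\rangle=(1-\varepsilon^2/2)(1-\langle x,x'\rangle)+O(\eta)\ge b,\qquad b:=\varepsilon^2/8.$$
The unit vector $u=x'^\perp/|x'^\perp|$ does not depend on $y$. It satisfies $\langle v_{xy},u\rangle\ge b$, and hence $|v_{xy}-bu|\le\sqrt{1-b^2}$. If $\langle w,v_{xy}\rangle\ge z$, then either $\langle w,u\rangle\ge bz/4$, or
$$\langle w,v_{xy}-bu\rangle\ge z(1-b^2/4)\ge z(1+b^2/4)\,|v_{xy}-bu|.$$
By (11), the union of the caps of all common guards of $x$ and $x'$ has probability at most $N^{-c}$. Fix one $c$ that works in both estimates.

Take any $n\le N^c/4$ points that are $i$-shielded. For each of them, discard the points that are not its guards, and the guards it shares with the other $n-1$. The discarded caps cover probability at most $nN^{-c}\le1/4$. Each remaining cap has probability at most $\mu(z)$, so at least $1/(4\mu(z))$ guards remain.

These $n$ sets of guards are disjoint. Hence $n\le4N\mu(z)\le Ce^i$. Since $Ce^I+1\le N^c/4$ for large $N$, the same bound holds for the total number of $i$-shielded points. ∎

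## Appendix C. Details of the proof of Theorem 8

*Upper bound.* Consider the events "some probe of the ray lies in $P$", where $P$ is an intersection of fewer than $N$ open half-spaces. By the Sauer–Shelah lemma for half-spaces, these events cut out at most $(m(2J+1)+1)^{(d+1)N}$ subsets of any $m$ rays. So their VC dimension is $v\le CdN\ln(dN)$.

The net theorem [14] states that some set of $O(vp^{-1}\ln(2/p))$ outcomes meets every event of probability at least $p$ in a class of VC dimension $v$. Apply it to $\mathcal L_N$ with $p=c/M$, and use Theorem 4(a).

*Lower bound.* Fix $m\le c_0dNM/\ln(dN)$ lines, and a two-dimensional subspace containing each. Draw $x$ and $\lceil N/3\rceil$ vectors $v_i$ as in Appendix A.

Put $z_0=C_0\sqrt{\ln(dN)/d}$, which tends to $0$ as $N\to\infty$. For large $C_0$, (9) and $M\le N^\alpha$ show that all the planes have $Z\le z_0$ with probability at least $3/4$. By (10) and Markov's inequality, there is an outcome in which this holds and at most $Cm/M$ planes are unblocked. Fix such an outcome.

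We now add vectors $v_i$ to fill the empty quadrants. Let $K=\lfloor c/z_0^2\rfloor$ with $c$ small. Given at most $K$ empty quadrants, take $v$ uniform on the unit sphere of the span of their vectors $w_1,w_2$. This span has dimension at most $2K$, so a coordinate of $v$ exceeds $z_0$ with probability at least $1/4$. Thus $v$ fills each of the quadrants with probability at least $1/8$, and some choice of $v$ fills at least an eighth of them.

Repeating this step blocks all the planes after at most
$$\frac{Cm}{MK}+C\ln(2K)\le Cc_0N+C\sqrt N\le N/2$$
additions, for small $c_0$ and large $N$. The resulting cloud (7) has at most $N$ points, and no line meets $V(x)$. ∎

## Appendix D. Details of the proof of Theorem 10

*Proof of Lemma 9.* We use Šidák's inequality [9]: for countably many vectors $a_j$ and numbers $t_j>0$,
$$\mathbb P\big(|\langle g,a_j\rangle|\le t_j\text{ for all }j\big)\ge\prod_j\mathbb P\big(|\langle g,a_j\rangle|\le t_j\big).$$
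Call the negative logarithm of a factor the *cost* of that constraint.

Write $x=f(u_0)$ and $F(u)=f(u)-x-f'(u_0)(u-u_0)$. For dyadic $R$ with $\varepsilon/(2L\sqrt k)\le R\le1$, put
$$Q_R=\{u\in[0,1]^k:\ |u-u_0|_\infty\le R\}.$$
If $|f(u)-x|\ge\varepsilon/2$, then $R/2<|u-u_0|_\infty\le R$ for one such $R$, and $|f(u)-x|\ge R/(2L)$. Hence, for small $c$, a vector $v$ lies in $K_x$ provided that
$$|\langle v,\partial_jf(u_0)\rangle|\le c\varepsilon\quad(1\le j\le k),\qquad \sup_{Q_R}|\langle v,F\rangle|\le cR^2\quad\text{for all these }R. \tag{12}$$
For $v=\sigma g$, the first $k$ constraints cost at most $C\ln(1/\varepsilon)$.

Fix $R$. Divide each side of $Q_R$ into $2^i$ equal parts, and let $F_i$ be the multilinear interpolant of $F$ on this grid. Put $F_{-1}=0$. Interpolation reproduces affine maps and takes convex combinations of nodal values. So $\sup_{Q_R}|F-F_i|\le C(2^{-i}R)^\nu$, and by Taylor's formula this also holds for $i=-1$.

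Every value of $F_i-F_{i-1}$ is a convex combination of its values at the nodes of grid $i$. There are at most $C2^{ik}$ of these, each of norm at most $C(2^{-i}R)^\nu$.

Let $i_*\ge0$ be the least integer with $\sigma(2^{-i_*}R)^\nu\le R^2$. For each nodal value $a$ at level $i$, impose
$$|\langle\sigma g,a\rangle|\le c'R^2\,2^{-|i-i_*|/2}.$$
For small $c'$, summing over $i$ gives the second condition in (12). Each constraint has probability at least
$$\mathbb P\big(|g_1|\le c\,2^{\nu(i-i_*)-|i-i_*|/2}\big).$$
Its cost is therefore at most $C(1+i_*-i)$ for $i\le i_*$, and at most $C\exp(-c2^{i-i_*})$ for $i>i_*$. The total cost at scale $R$ is at most
$$C2^{ki_*}\le C+C(\sigma R^{\nu-2})^{k/\nu}.$$
Sum over the $O(\ln(1/\varepsilon))$ values of $R$. The last terms form a geometric series if $\nu<2$, and each is bounded if $\nu=2$. ∎

*Proof of the lower bound in Theorem 10(a).* Put $p=\min(d-k,\lfloor c_1D\rfloor)$, where $c_1$ is a small constant chosen below. For small $\varepsilon$ we have $p\ge2$. We construct a patch in $\mathbb R^k\times\mathbb R^p\subset\mathbb R^d$.

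Start with the flat cube $[0,1/(2\sqrt k)]^k\times\{0\}$. Its center $x$ has norm $1/4$. In the annulus $2\varepsilon\le|\xi-x|\le4\varepsilon$, choose $2p$ disjoint balls of radius $\ell=c\varepsilon p^{-1/k}$. Over each ball raise a rescaled copy of a fixed smooth bump, of height $a=\ell^\nu$. Use one bump for each of the $2p$ signed coordinate directions of $\mathbb R^p$.

The bumps have disjoint supports. Their first derivatives are $O(\ell^{\nu-1})$ and their second derivatives are $O(\ell^{\nu-2})$. So the graph $\Gamma$ is a $(k,\nu,L_0(k))$-patch.

Suppose a probe has a nearest neighbor $y$ with $|y-x|<\varepsilon$. Let $(q',q'')$ be the projection of the probe onto $\mathbb R^k\times\mathbb R^p$. The patch is flat near $y$, so $q'=y$ and $|q'|\ge1/5$.

Compare $y$ with the tip of a bump in the direction $\pm j$, which lies above some point $\xi$ of the annulus. This gives
$$\pm2aq''_j\le|\xi-y|^2+a^2\le26\varepsilon^2.$$
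By (5), it follows that
$$\frac{|q''|}{|q'|}\le\frac{65\sqrt p\,\varepsilon^2}{a}=C\Big(\frac pD\Big)^{1/2+\nu/k}\le\omega:=C\sqrt{p/D}. \tag{13}$$

Now rotate $\Gamma$ uniformly at random in $\mathbb R^{k+p}$. The projection of a fixed line onto this space lies in a two-dimensional subspace. Choose an $\omega$-net of the unit circle of that subspace, with at most $C/\omega$ points. If the line contains a probe satisfying (13), then some net point has a component of length at most $2\omega$ in the rotated copy of $\mathbb R^p$.

For a fixed unit vector, the square of that length has the $\mathrm{Beta}(p/2,k/2)$ law. So the length is at most $2\omega$ with probability at most $(C\omega)^p$. For small $c_1$, the line therefore records a point at distance less than $\varepsilon$ from $x$ with probability at most
$$(C\omega)^{p-1}\le(p/D)^{(p-1)/4}.$$
A union bound over the lines, followed by averaging over the rotation, gives
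$$\ln(2m_{\rm man})\ge\frac{p-1}4\ln\frac Dp.$$

If $p=d-k$, then $p\ge2d/(k+2)$ and $D/p\ge1/c_1$, so the right side is at least $cd\ln(1+D/d)$. Otherwise it is at least $cD$, which gives the same bound. Finally, $d\ln(1+D/d)\ge\ln(1+D)$ is large for small $\varepsilon$, so the term $\ln2$ can be absorbed. ∎
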